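# Necessary and sufficient dependence conditions for the erroneous rejection ratio in massive multiple hypotheses testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** The erroneous rejection ratio (ERR) replaces the expected ratio in the false discovery rate (FDR) by a ratio of expectations. Cheng (2006) asked for necessary and sufficient conditions under which the two agree. This paper answers the question for normal statistics with an arbitrary correlation matrix, uniformly over all alternatives, however sparse. Let $\kappa_s$ be the largest sign-adjusted average correlation within a set of $s$ tests. Over all means and fixed thresholds giving at least $K$ expected rejections, the largest difference between FDR and ERR equals, up to absolute constants, $\max_{s\ge K}\kappa_s\log(es/K)$ truncated at one. The same index decides whether the number of discoveries obeys a law of large numbers, and whether its mean can be estimated at all. For data-driven thresholds the necessary and sufficient condition has the logarithm squared. For $t$ and $F$ tests with fixed sample size and fixed thresholds it has no logarithm. The first two conditions are sufficient for arbitrary marginal tests under a Gaussian copula.

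## 1. Introduction

In a genome-wide study a very large number $m$ of dependent tests produces a comparatively short list of discoveries. Let $R$ be the length of the list and $V$ the number of false entries. The FDR of Benjamini and Hochberg [2] is the expectation of $V/R$. Much of the methodology built around it treats $V$ and $R$ as if they were equal to their means [15, 25, 26]. This is usually justified by assuming that the empirical distribution function (EDF) of the P values converges, which says little when $R=o(m)$.

Cheng [5] proposed to work directly with $ERR=\Pr(R>0)E[V]/E[R]$. At a fixed threshold the ratio $E[V]/E[R]$, also called the marginal FDR, is unaffected by dependence. Two questions arise from that paper. The first, stated as an open problem in its Section 2.2, is to find necessary and sufficient conditions for $E[V/R]\simeq E[V]/E[R]$. The second comes from the proof of its Theorem 4.2, which evaluates $E[V]$ and $E[R]$ at a data-driven threshold as though the threshold were independent of the P values. This step is not valid in general, and one would like to know when it is asymptotically correct.

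For thresholds that stay fixed as $m$ grows, the effect of normal correlations $\rho_{ij}$ is well understood. Variance formulas were developed by Owen [21], Efron [9], and Schwartzman and Lin [24], and factor approximations by Fan *et al.* [10]. The EDF is consistent if and only if $m^{-2}\sum\rho_{ij}^2\to0$; see Azriel and Schwartzman [1] and Delattre and Roquain [7].

In the far tail there are many sufficient conditions, beginning with Berman [4] and including [6, 16, 19]. The closest characterization is by Gao and Stoev [14]. They identify the Gaussian arrays whose maxima over large subsets are relatively stable, a property that concerns counts only on the logarithmic scale. Finner *et al.* [11] study the Benjamini–Hochberg (BH) procedure under equicorrelation, and the recent papers [8, 18, 27] study its FDR under the least favorable correlation matrix. These results do not identify the matrices for which a short list of discoveries behaves like its expectation.

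The two questions are settled here for normal statistics, with no stationarity, ordering, or factor structure assumed. Theorem 3.2 determines the worst difference between FDR and ERR up to absolute constants, for every finite correlation matrix. Theorem 4.2 shows that data-driven thresholds require exactly one more logarithm. Both rest on new inequalities for counts of Gaussian events, Theorems 3.1 and 4.1. These show that a single latent factor acting on a subset of the tests is the only possible obstruction.

Section 2 gives the model and the dependence indices. Sections 3 and 4 treat fixed and data-driven thresholds, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

**Notation.** The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. The symbol $\simeq$ means that a ratio tends to one. The standard normal density and upper tail are $\phi$ and $\overline\Phi$. The Euclidean norm is $|\cdot|$, and $E[X;A]:=E[XI(A)]$.

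## 2. Error measurements and dependence indices

### 2.1. The model

Let $\Sigma=(\rho_{ij})$ be any $m\times m$ correlation matrix, possibly singular. Write $\rho_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i$ spanning $\mathbb R^d$. Let $G$ be an $n\times d$ matrix of independent $N(0,1)$ variables, and assume

$$Y_i=Gv_i\in\mathbb R^n,\qquad P_i=p_i(Y_i),\qquad i=1,\dots,m.\tag{2.1}$$

Here $Y_i$ contains the standardized errors of the $n$ observations on variable $i$. The measurable function $p_i$ absorbs the means, the scale, any marginal transformation, and the choice of test. Each $P_i$ has a continuous distribution on $[0,1]$, uniform for the $m_0=\pi_0m$ true null hypotheses. The case

$$n=1,\qquad P_i=2\overline\Phi(|Y_i+\mu_i|),\qquad H_{0i}:\mu_i=0,$$

with $\mu\in\mathbb R^m$ unrestricted, is referred to as *$z$ tests*.

Reject $H_{0i}$ when $P_i\le\alpha$. Put $L(\alpha):=E[R(\alpha)]=mF_m(\alpha)$, where $F_m$ is the average distribution function of the P values. Define

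$$FDP=\frac{V}{\max(R,1)},\quad FDR=E[FDP],\quad pERR=\frac{E[V]}{E[R]},\quad ERR=pERR\cdot\Pr(R>0).$$

At a fixed threshold, $pERR=\pi_0\alpha/F_m(\alpha)$.

### 2.2. Two indices

Fix an integer $K\in[1,m]$, the smallest expected number of discoveries of interest.

**Definition 2.1.** For $1\le s\le m$ and $\gamma=1,2$, let

$$\kappa_s:=\max_{|A|=s}\ \max_{\varepsilon_i=\pm1}\ \frac1{s^2}\sum_{i,j\in A}\varepsilon_i\varepsilon_j\rho_{ij},\qquad \Lambda_\gamma:=\max_{K\le s\le m}\kappa_s\log^\gamma\frac{es}{K}.$$

A unit vector $x\in\mathbb R^d$ defines a *factor* $Gx$ with *loadings* $\ell_i=\langle v_i,x\rangle$. Since $s\sqrt{\kappa_s}=\max|\sum_A\varepsilon_iv_i|$, the number $\sqrt{\kappa_s}$ is the maximum over $x$ of the average of the $s$ largest $|\ell_i|$. Hence $\kappa_s$ is nonincreasing. Also $1/K\le\kappa_K\le\Lambda_1\le\Lambda_2$. When the indices are *ranked* so that $|\ell_1|\ge|\ell_2|\ge\cdots$,

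$$\sum_{i\le K}|\ell_i|\le K\sqrt{\kappa_K},\qquad \ell_i^2\le\frac{\Lambda_\gamma}{\log^\gamma(ei/K)}\quad(i\ge K).\tag{2.2}$$

The logarithm has a simple heuristic origin. Suppose $s$ tests each have power $K/s$ and loading $\ell$ on a factor $W$. Then $W$ multiplies their powers by roughly $\exp(\ell W\sqrt{2\log(s/K)})$.

## 3. Fixed significance thresholds

### 3.1. The variance of the number of discoveries

**Theorem 3.1.** *Let $E_i$ be any event determined by $Y_i$, and let $N=\sum_iI(E_i)$. Then*

$$\operatorname{Var}(N)\le C\Lambda_1e^{C\Lambda_1}\max(K,E[N])^2.$$

*Proof.* See Appendix. □

The bound involves neither $n$ nor the rarity of the events. This is the difficulty in proving it. The relative covariance of two rare events can be exponentially large in $|\rho_{ij}|\log(m/K)$, whereas $\Lambda_1$ constrains only averages of correlations. The proof uses positive semidefiniteness to turn these averages into sub-Gaussian tail bounds.

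### 3.2. The difference between FDR and ERR

**Theorem 3.2.** (a) *Under* (2.1), *if $L(\alpha)\ge K$, then each of*

$$|FDR-ERR|,\qquad|FDR-pERR|,\qquad E[(FDP-pERR)^2]$$

*is at most $C\Lambda_1$.*

(b) *For $z$ tests with $K\le m/4$ and $\alpha=K/(4m)$, there is a $\mu$ such that $L(\alpha)\ge K$, $pERR\ge1/32$, and both $|FDR-ERR|$ and $|FDR-pERR|$ are at least $c\min(1,\Lambda_1)$.*

(c) *In the setting of* (b), *let $\widehat F$ be any estimator based on the test statistics and on $\Sigma$. There is a $\mu$ with $L(\alpha)\ge K$ such that*

$$\Pr\left(\left|\widehat F/F_m(\alpha)-1\right|\ge c\min(1,\sqrt{\Lambda_1})\right)\ge1/4.$$

*Proof.* See Appendix. □

Thus for $z$ tests, every $\Sigma$, and every $K\le m/4$,

$$\sup_{\mu,\alpha:\ L(\alpha)\ge K}|FDR-ERR|\asymp\min(1,\Lambda_1).\tag{3.1}$$

The two theorems immediately give the answer to the first question.

**Corollary 3.1.** *Consider $z$ tests with any sequence of matrices $\Sigma_m$ and integers $K_m\le m/4$. Fix $q_0\in(0,1/32]$. The following are equivalent, where convergence is uniform over all $(\mu,\alpha)$ with $L(\alpha)\ge K_m$.*

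1. $\Lambda_1\to0$.
2. $FDR-ERR\to0$.
3. $FDR/ERR\to1$ *on the set where* $pERR\ge q_0$.
4. $FDP-pERR\to0$ *in probability.*
5. $R/E[R]\to1$ *in probability.*
6. *Some estimator $\widehat F$, which may use $\Sigma_m$, satisfies $\widehat F/F_m(\alpha)\to1$ in probability.*

Statement 5 is the form that the usual ergodicity assumption takes for short lists. By statement 6, when the EDF fails to be uniformly ratio-consistent, no adjustment for correlation can repair it, even with $\Sigma$ known.

### 3.3. Small-sample $t$ and $F$ tests

Write $Y_i=(Z_i,U_i)\in\mathbb R^{\nu_1}\times\mathbb R^{\nu_2}$. In canonical form, the $F$ test of $\mu_i=0$ rejects when $|Z_i+\mu_i|^2\ge t_\alpha|U_i|^2$. The two-sided $t$ test is the case $\nu_1=1$.

**Theorem 3.3.** *Fix $\nu_1,\nu_2\ge1$ and let $K=o(m)$. For $F$ tests, the supremum in* (3.1) *tends to zero if and only if $\kappa_K\to0$.*

*Proof.* See Appendix. □

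By (2.2) and Definition 2.1, this condition says that $\max_i\#\{j:|\rho_{ij}|>\varepsilon\}=o(K)$ for every $\varepsilon>0$.

## 4. Data-driven significance thresholds

For a random threshold $\widehat\alpha$, define $ERR(\widehat\alpha)$ from $V(\widehat\alpha)$ and $R(\widehat\alpha)$. The calculation in [5] replaces the ratio of their means by

$$ERR^\circ(\widehat\alpha):=\frac{\pi_0E[\widehat\alpha]}{E[F_m(\widehat\alpha)]}.$$

A variance bound does not justify this, because a rare outcome with a very long list can dominate both means. The following inequality controls such outcomes.

**Theorem 4.1.** *Suppose $\Lambda_2\le1$, and let $N$ be as in Theorem* 3.1. *For all real $k\ge K$ and $p\notin(0,1)$,*

$$E\left[\left(\frac{k+N}{k+E[N]}\right)^p\right]\le\exp\left\{\frac{p(p-1)\,\eta}{\log(ek/K)}\right\},\qquad \eta:=C\sqrt{\Lambda_2}.$$

*Proof.* See Appendix. □

**Theorem 4.2.** (a) *Under* (2.1), *suppose $\Lambda_2\le c$ and put $\delta=C\Lambda_2^{1/6}$. There is a random variable $\Xi\ge0$ with $E[\Xi]\le\delta K$ such that, simultaneously for all $\alpha\in[0,1]$,*

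$$|R(\alpha)-L(\alpha)|+|V(\alpha)-m_0\alpha|\le\delta(K+L(\alpha))+\Xi.\tag{4.1}$$

*Consequently every random threshold with $L(\widehat\alpha)\ge K$ almost surely satisfies*

$$|ERR(\widehat\alpha)-ERR^\circ(\widehat\alpha)|\le C\delta,\qquad E\left|FDP(\widehat\alpha)-\frac{\pi_0\widehat\alpha}{F_m(\widehat\alpha)}\right|\le C\delta.$$

(b) *For $z$ tests with $K\le m/4$, there are a $\mu$ and a two-valued function $\widehat\alpha$ of the test statistics such that $L(\widehat\alpha)\ge K$ and*

$$|ERR(\widehat\alpha)-ERR^\circ(\widehat\alpha)|\ge c\min(1,\sqrt{\Lambda_2}).$$

*Proof.* See Appendix. □

This answers the second question. For $z$ tests, $ERR-ERR^\circ\to0$ uniformly over all means and all data-driven thresholds with $L(\widehat\alpha)\ge K$ **if and only if** $\Lambda_2\to0$.

There is also a consequence for the BH procedure at level $q$, whose threshold satisfies $\widehat\alpha=qR(\widehat\alpha)/m$. Taking expectations in (4.1) gives first $E[L(\widehat\alpha)]\le C(K+E[R])$ and then $|E[V]-\pi_0qE[R]|\le C\delta(K+E[R])$. So whenever BH makes at least $K$ rejections on average,

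$$|pERR-\pi_0q|\le C\Lambda_2^{1/6},\tag{4.2}$$

with no assumption on the shape of the alternative distributions.

## 5. Examples

**Example 5.1.** Let $b\ge K$ genes form a pathway with common correlation $\rho\ge0$, and let the others be independent. Direct calculation gives

$$\Lambda_\gamma\asymp K^{-1}+\rho\log^\gamma(eb/K).$$

One pathway of $K=o(m)$ genes with fixed $\rho>0$ therefore separates FDR from ERR under some alternative, although $m^{-2}\sum\rho_{ij}^2\to0$.

**Example 5.2.** The largest eigenvalue of $\Sigma$ gives $\kappa_s\le\lambda_{\max}/s$, so $\Lambda_2\le C\lambda_{\max}/K$. Alternatively, suppose $|\rho_{ij}|\le r(|i-j|)$ for a fixed nonincreasing $r$ with $r(j)\log^\gamma j\to0$. Then $\kappa_s\le2s^{-1}\sum_{0\le j<s}r(j)$, so $\Lambda_\gamma\to0$ whenever $K\to\infty$. For $\gamma=1$ this hypothesis is Berman's condition [4].

**Example 5.3.** The BH procedure itself distinguishes the two indices. Take $z$ tests with common correlation $\rho=(\log m)^{-3/2}$ and $K=\lceil\sqrt m\rceil$. Then $\Lambda_1\to0$ and $\Lambda_2\to\infty$. Let $K$ means be infinite, so that their P values vanish, and let the others be zero. The absolute null statistics are multivariate totally positive of order two [17], so BH has $FDR\le q$ by [3]. Nevertheless its ERR tends to one.

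To see this, write $Y_i=\sqrt\rho\,W+\sqrt{1-\rho}\,\epsilon_i$. Put $k=\lceil m^{3/4}\rceil$, $2\overline\Phi(z)=qk/m$, and $t=\log(8/q)/(z\sqrt\rho)$. Then $\rho z^2\to0$ and $\overline\Phi(t)=m^{-o(1)}$. Given any value of $W$ above $t$, the null statistics exceed $z$ independently, each with probability at least

$$\overline\Phi\big((z-t\sqrt\rho)/\sqrt{1-\rho}\big)\simeq4k/m.$$

BH then rejects at least $k$ true nulls with probability tending to one. Hence $E[V]\ge m^{3/4-o(1)}$ and $ERR=E[V]/(K+E[V])\to1$.

## 6. Concluding remarks

Whether numbers of discoveries may be replaced by their expectations depends on the strongest factor within each subset of tests, measured against the length of the list. The exact conditions are $\kappa_K\to0$ for small-sample $F$ tests at fixed thresholds, $\Lambda_1\to0$ for $z$ tests at fixed thresholds, and $\Lambda_2\to0$ for $z$ tests at data-driven thresholds.

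Necessity refers throughout to validity for all alternatives. For one particular mean vector the conditions are only sufficient. Two problems are left open. The exponents $1/6$ and $1/2$ in Theorem 4.2 do not match. For $F$ tests with growing degrees of freedom, $\Lambda_1\to0$ is sufficient, but the exact condition is not determined here.

## Appendix

### A.1. Four lemmas

Write $\Lambda=\Lambda_1$ and $a(b)=\sqrt{\log(e/b)}$. The function $b\,a(b)$ increases from 0 to 1 on $[0,1]$. Splitting the sum at $\sqrt{sK}$ shows that, for real $s\ge K$ and $0<\gamma\le2$,

$$K+\sum_{K<i\le s}\log^{-\gamma}(ei/K)\le Cs\log^{-\gamma}(es/K).\tag{A.1}$$

**Lemma A.1.** *For every factor and every $b\in[0,1]^m$,*

$$\sum_ib_ia(b_i)|\ell_i|\le3\sqrt\Lambda\,\Big(K+\sum_ib_i\Big).$$

*Proof.* Rank the indices. The first $K$ terms total at most $K\sqrt\Lambda$. For $i>K$, increase $b_i$ to $b_i'=\max(b_i,K^2/i^2)$. Then $a(b_i')^2\le2\log(ei/K)$, so by (2.2) the term is at most $\sqrt{2\Lambda}\,b_i'$. Finally $\sum_{i>K}K^2/i^2\le K$. □

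The next lemma is the classical little Grothendieck inequality; see [22].

**Lemma A.2.** *For vectors $c_i$ in a Euclidean space,*

$$\sum_{i,j}\rho_{ij}\langle c_i,c_j\rangle\le\frac\pi2\max_{|x|=1}\Big(\sum_i|c_i||\ell_i|\Big)^2.$$

*Proof.* Let $g$ be standard normal. The vector $\sum_i|c_i|\operatorname{sign}\langle c_i,g\rangle\,v_i$ has norm at most $\max_x\sum|c_i||\ell_i|$. Its $L^2$ projection onto linear functions of $g$ is $\sqrt{2/\pi}\sum_i\langle c_i,g\rangle v_i$. Compare second moments. □

**Lemma A.3.** *Let $\beta\in[0,1]^m$, $L\ge\max(K,\sum\beta_i)$, $r>0$, and $d_i=\#\{j:|\rho_{ij}|>r\}$. Then*

$$\sum_i\beta_id_i\le Cr^{-4}e^{\Lambda/r^2}\kappa_KL^2.$$

*The exponential factor can be omitted if $\kappa_K\le r^2$.*

*Proof.* Assume $r<1$ and put $d_i'=\min(K,d_i)$. Applying (2.2) with $x=v_i$ gives $d_i\le e^{\Lambda/r^2}d_i'$, and $d_i=d_i'$ if $\kappa_K\le r^2$. Let $T$ consist of $K$ indices with the largest $d_i'$. Since $\sum\beta_id_i'\le(L/K)\sum_Td_i'$, it suffices to prove $\sum_Td_i'\le Cr^{-4}K^2\kappa_K$.

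For $i\in T$ choose a set $N_i$ of $d_i'$ indices $j$ with $|\rho_{ij}|>r$. Start with $A=T$ and scan $T$ in order of decreasing $d_i'$. Whenever more than half of $N_i$ lies outside the current $A$, adjoin the block $N_i\setminus A$. Stop when at least $K$ indices have been adjoined or $T$ is exhausted. Then $K\le|A|\le3K$, and Lemma A.2 with $c_i=v_iI(i\in A)$ gives

$$Q:=\sum_{i,j\in A}\rho_{ij}^2\le15K^2\kappa_K.$$

Each scanned $i$ has at least half of $N_i$ in $A$. The scanned $d_i'$ therefore total at most $2Q/r^2$.

If some indices are unscanned, let $d'$ be the last scanned value. The blocks are disjoint, each has size at least $d'/2$, and their total size is at least $K$. A block $B\subseteq N_i$ satisfies

$$\sum_{j,j'\in B}\rho_{jj'}^2=\Big\|\sum_Bv_jv_j^T\Big\|_F^2\ge\Big(\sum_{j\in B}\rho_{ij}^2\Big)^2\ge|B|^2r^4,$$

where $\|\cdot\|_F$ is the Frobenius norm. Thus $Q\ge Kd'r^4/2$, and the unscanned values total at most $Kd'\le2Q/r^4$. □

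For $\beta$ and $L$ as in Lemma A.3, omit indices with $\beta_i=0$ from all sums and put

$$a_i=a(\beta_i),\quad w_i=a_iv_i,\quad\omega_i=\beta_i/L,\quad D_{ij}=\langle w_i,w_j\rangle,\quad\tau=\sqrt{8\Lambda}.$$

Call $(i,j)$ *tame* if $a_i\le a_j$ and $|\rho_{ij}|a_j\le\tau$. For $h=1,2,4,\dots$, let $\mathcal G_h=\{i:h\le a_i^2<2h\}$. The common-neighbor step in part (b) below is borrowed from dependent random choice [12].

**Lemma A.4.** (a) $\sum_{i,j}\omega_i\omega_jD_{ij}^2\le C\Lambda(1+\Lambda)$.

(b) *For $y>0$, the sum of $\omega_i\omega_j$ over tame pairs with $|D_{ij}|>\tau^2+\tau y$ is at most $Ce^{-y^2/16}$.*

*Proof.* (a) The sum is $\|M\|_F^2$, where $M=\sum\omega_iw_iw_i^T$. Let $g$ be standard normal in $\mathbb R^d$. Put $q_i=e^{-a_i^2/2}=\overline\Phi(u_i)$ and $\chi_i=I(\langle v_i,g\rangle>u_i)/q_i$. Since $q_i\le e^{-1/2}$, the usual normal tail estimates give

$$E[\chi_i]=1,\qquad E[\chi_i\langle v_i,g\rangle]\ge ca_i,\qquad E[\chi_i|\langle v_i,g\rangle|]\le Ca_i.$$

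Apply Lemma A.1 to $b_i=\beta_i\chi_i/e\in\{0,q_i\}$, noting that $a_i\le\sqrt2\,a(q_i)$. Since $M$ is positive semidefinite,

$$c\|M\|_F^2\le E\sum_i\omega_i\chi_i\langle w_i,Mg\rangle\le C\sqrt\Lambda\,E\Big[\Big(1+\sum_i\omega_i\chi_i\Big)|Mg|\Big].$$

Now $E|Mg|\le\|M\|_F$. Splitting $g$ along $v_i$ and its orthogonal complement gives $E[\chi_i|Mg|]\le\|M\|_F+C|Mw_i|$. By Lemma A.1 again,

$$\sum_i\omega_i|Mw_i|=\sqrt{\pi/2}\;E\sum_i\omega_i|\langle w_i,Mg\rangle|\le C\sqrt\Lambda\,\|M\|_F.$$

Hence $\|M\|_F\le C\sqrt\Lambda(1+\sqrt\Lambda)$.

(b) First, for every unit vector $x$,

$$\sum\{\omega_j:a_j^2\ge h,\ |\langle w_j,x\rangle|>\tau\}\le2e^{-h/2}.\tag{A.2}$$

Indeed, rank the indices. The first $K$ contribute at most $e^{1-h}$. A contributing index $j>K$ has $a_j^2>8\log(ej/K)$ by (2.2), so $\beta_j\le e^{1-h/2}(K/(ej))^4$. Summation gives (A.2).

Fix $h$ and consider tame pairs with $i\in\mathcal G_h$. They have $|D_{ij}|\le\tau\sqrt{2h}$, so only $y^2\le2h$ matters. Let $\Omega_h=\sum_{\mathcal G_h}\omega_i$. If $\Omega_h<e^{-h/4}$, their total weight is at most $e^{-h/8}e^{-y^2/16}$.

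Otherwise put $t=\lceil2h/y^2\rceil\le4h/y^2$, and take independent random vectors $\xi_1,\dots,\xi_t,\zeta$ as follows. Each $\xi_k$ equals $w_i$ with probability $\omega_i/\Omega_h$, for $i\in\mathcal G_h$. The vector $\zeta$ equals $w_j$ with probability $\omega_j$ when $a_j^2\ge h$, and is zero with the remaining probability. Let $S_k=\xi_1+\dots+\xi_k$. By (A.2), outside an event of probability at most $2te^{-h/4}$,

$$|\langle\xi_k,S_{k-1}\rangle|\le\tau|S_{k-1}|\quad(2\le k\le t),\qquad|\langle\zeta,S_t\rangle|\le\tau|S_t|.$$

In that case $|S_k|^2\le(|S_{k-1}|+\tau)^2+2h$, so induction gives $|S_t|\le t\tau+\sqrt{2ht}$. It follows that $|\langle\zeta,S_t\rangle|\le t(\tau^2+\tau y)$. Conditioning on $\zeta$ and using Jensen's inequality gives, for either sign,

$$\Pr(\pm\langle\xi_1,\zeta\rangle>\tau^2+\tau y)^t\le\Pr(\pm\langle\xi_k,\zeta\rangle>\tau^2+\tau y\text{ for all }k)\le2te^{-h/4}.$$

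The $t$th root of the right side is at most $2e^{-y^2/16}$. So this group contributes at most $4\Omega_he^{-y^2/16}$. Sum over $h$, using $\sum\Omega_h\le1$. □

### A.2. The upper bounds

*Proof of Theorem 3.1.* Put $\beta_i=\Pr(E_i)$ and $L=\max(K,E[N])$. Regard $f_i=I(E_i)/\beta_i$ as a function on standard Gaussian $\mathbb R^n$, with Hermite components $f_{ik}$ of degree $k$. Mehler's formula gives

$$\operatorname{Var}(N)=\sum_{i,j}\beta_i\beta_j\sum_{k\ge1}\rho_{ij}^k\langle f_{ik},f_{jk}\rangle.\tag{A.3}$$

Nelson's hypercontractive inequality [20] states that $\sum_{k\ge0}s^k\|f_{ik}\|_2^2\le\|f_i\|_{1+s}^2$ for $0\le s\le1$. The right side is at most $e^{2sa_i^2}$. Letting $s\to0$ gives $\|f_{i1}\|_2^2\le2a_i^2$. By Lemmas A.2 and A.1, the terms with $k=1$ in (A.3) total at most $C\Lambda L^2$.

By the Cauchy–Schwarz inequality, for $s,s'\in[0,1]$ with $ss'=t^2$,

$$T_{ij}(t):=\sum_{k\ge2}t^k\|f_{ik}\|_2\|f_{jk}\|_2\le\exp(sa_i^2+s'a_j^2).\tag{A.4}$$

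By symmetry it remains to sum $\beta_i\beta_jT_{ij}(|\rho_{ij}|)$ over pairs with $a_i\le a_j$. Write $\rho=|\rho_{ij}|$ and $D=|D_{ij}|$. Four classes cover these pairs.

*(i) $\rho>1/4$.* The term is at most $\beta_i\beta_j\|f_i\|_2\|f_j\|_2=\sqrt{\beta_i\beta_j}\le\beta_i$. Lemma A.3 bounds the total by $C\Lambda e^{16\Lambda}L^2$.

*(ii) $D\le1$.* Taking $s=a_i^{-2}$ and $s'=a_j^{-2}$ gives $T_{ij}(\rho)\le D^2T_{ij}(1/(a_ia_j))\le e^2D^2$. Lemma A.4(a) bounds the total by $C\Lambda(1+\Lambda)L^2$.

*(iii) Tame pairs with $D>1$.* If $\rho a_j\le a_i$, take $s=\rho a_j/a_i$ and $s'=\rho a_i/a_j$, obtaining $T_{ij}(\rho)\le e^{2D}$. Otherwise $a_i<\rho a_j\le\tau$, and the choice $s=1$, $s'=\rho^2$ gives $T_{ij}(\rho)\le e^{2\tau^2}$. In both cases $T_{ij}(\rho)\le D^2e^{2D+2\tau^2}$. Integrating the tail bound of Lemma A.4(b) bounds the total by $C\tau^2e^{C\tau^2}L^2$.

*(iv) All other pairs.* If $j\in\mathcal G_h$, then $r_h<\rho\le1/4$, where $r_h=\max(1/(2h),\tau/\sqrt{2h})$. Taking $s=s'=\rho$ gives $\beta_jT_{ij}(\rho)\le e^{1-h/2}$. Since $\Lambda/r_h^2\le h/4$, Lemma A.3 bounds the total by

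$$C\Lambda L^2\sum_hh^4e^{h/4}e^{-h/2}\le C\Lambda L^2.\qquad\square$$

*Proof of Theorem 3.2(a).* Assume $\Lambda\le1$, as otherwise there is nothing to prove. Put $L=L(\alpha)$ and $r=pERR$. Both $V$ and $R$ have variance at most $\sigma^2=C\Lambda L^2$. The identity

$$(FDP-r)L=(V-rR)-(FDP-r)(R-L)\tag{A.5}$$

holds also when $R=0$. Here $E[V-rR]=0$ and $|FDP-r|\le1$, so $\|FDP-r\|_2\le3\sigma/L$. Taking expectations in (A.5) then gives $|FDR-r|\le3\sigma^2/L^2$. Finally $|ERR-r|\le\Pr(R=0)\le\sigma^2/L^2$. □

*Proof of Theorem 4.1.* The argument is a martingale version of the heat-flow method for Gaussian inequalities; compare Ledoux [13]. Put $h=\log(ek/K)$ and $\varphi(y)=y(h+\log(1/y))^2$, with $\varphi(0)=0$. First, for every factor and every $y\in[0,1]^m$,

$$\sum_i\ell_i^2\varphi(y_i)\le\eta\Big(k+\sum_iy_i\Big).\tag{A.6}$$

To see this, note that $\varphi(y)\le2\varphi(y')$ for $y\le y'\le1$, because $(1+t)^2e^{-t}\le2$ for $t\ge0$. Rank the indices. For $i\le k$ use $\varphi\le2h^2$, together with $\sum_{i\le k}\ell_i^2\le C\sqrt{\Lambda_2}\,k/h^2$, which follows from (2.2) and (A.1). For $i>k$ put $y_i'=\max(y_i,k^2/i^2)$. Then $\varphi(y_i')\le4y_i'\log^2(ei/K)$, so the term is at most $8\Lambda_2y_i'$. Summing proves (A.6).

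Let $\lambda=\eta/\varphi$, so that $\int_0^1\lambda=\eta/h$. Define an increasing bijection $B$ of $[0,1]$ by

$$B'(y)\propto\exp\Big\{(p-1)\int_0^y\lambda\Big\}.$$

Then $B^{-1}(b)/b$ lies between $e^{-|p-1|\eta/h}$ and $e^{|p-1|\eta/h}$.

Realize $G$ as the value at time 1 of a matrix Brownian motion $G_t$. Put

$$y_i(t)=B^{-1}(\Pr(E_i\mid G_t)),\qquad\Psi_t=k+\sum_iy_i(t).$$

If $\Pr(E_i)$ is 0 or 1, then $y_i$ is constant and is omitted from the differentials below. Otherwise $0<y_i(t)<1$ for $t<1$. Since $B(y_i)$ is a martingale and $B''/B'=(p-1)\lambda$, Itô's formula gives

$$dy_i=\langle c_i,dG_tv_i\rangle-\tfrac12(p-1)\lambda(y_i)|c_i|^2dt$$

for adapted vectors $c_i\in\mathbb R^n$. For real numbers $b_i$, the Cauchy–Schwarz inequality and (A.6) give

$$\Big|\sum b_iv_i\Big|^2=\max_x\Big(\sum b_i\ell_i\Big)^2\le\Psi_t\sum\lambda(y_i)b_i^2.$$

Applied to each coordinate of the $c_i$, this yields $d\langle\Psi\rangle_t\le\Psi_t\sum\lambda(y_i)|c_i|^2dt$. The drift of $\Psi_t^p$ is therefore

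$$\tfrac12p(p-1)\Psi_t^{p-2}\Big(d\langle\Psi\rangle_t-\Psi_t\sum\lambda(y_i)|c_i|^2dt\Big)\le0.$$

The process $\Psi_t^p$ is bounded, so it is a supermartingale. Letting $t\to1$ gives

$$E[(k+N)^p]\le\Psi_0^p\le(k+E[N])^pe^{p(p-1)\eta/h}.\qquad\square$$

*Proof of Theorem 4.2(a).* Put $\varepsilon=\eta^{1/3}$, which may be assumed small. Consider a count $N$ with $k=K+E[N]$. Put $h=\log(ek/K)$ and $U=(k+N)/(k+E[N])$. For $p\ge1$,

$$(|N-E[N]|-\varepsilon k)_+\le2k(|U-1|-\varepsilon/2)_+\le2ke^{-p\varepsilon/3}(U^{p+1}+U^{-p}).$$

Choose $p=\varepsilon h/(12\eta)$. By Theorem 4.1 the expectation is at most $4ke^{-h/(72\varepsilon)}$.

Choose $0=\alpha_0<\alpha_1<\cdots$ with $K+L(\alpha_j)=k_j:=K(1+\varepsilon)^j$ while $k_j<K+m$. End the grid at $\alpha=1$, where $R=L$. Let

$$\Xi_R=\sum_j(|R(\alpha_j)-L(\alpha_j)|-\varepsilon k_j)_+.$$

The preceding bound gives $E[\Xi_R]\le8K\varepsilon^{-1}e^{-1/(72\varepsilon)}\le\varepsilon K$. Monotonicity of $R$ and $L$ between grid points gives

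$$|R(\alpha)-L(\alpha)|\le3\varepsilon(K+L(\alpha))+\Xi_R.$$

The same argument applies to $V$, whose mean $m_0\alpha$ is at most $L(\alpha)$. Adding the two bounds proves (4.1) with $\delta=6\varepsilon$.

Now suppose $L(\widehat\alpha)\ge K$, and let $\Delta$ be the left side of (4.1) at $\widehat\alpha$. Then $E[\Delta]\le3\delta E[L(\widehat\alpha)]$ and $E[\Delta/L(\widehat\alpha)]\le3\delta$. The first inequality gives $|pERR(\widehat\alpha)-ERR^\circ(\widehat\alpha)|\le C\delta$. The second gives $\Pr(R(\widehat\alpha)=0)\le3\delta$ and, with (A.5), the bound on FDP. □

### A.3. The lower bounds for $z$ tests

**Lemma A.5.** *Let $K\le m/4$. For each of the following inequalities there are a factor and a set $A$ of size $s\in[K,\sqrt{mK}]$ satisfying it, where $h=\log(es/K)$:*

$$\text{(a)}\ \ \frac1s\sum_A\min(1,|\ell_i|\sqrt h)\ge c\min(1,\sqrt{\Lambda_1}),\qquad\text{(b)}\ \ \frac hs\sum_A|\ell_i|\ge c\sqrt{\Lambda_2}.$$

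*Proof.* First ignore the upper limit on $s$. Then (b) is the definition of $\Lambda_2$. For (a), take a factor attaining $\Lambda_1$ and rank the indices. Let $\theta$ be the largest of $K^{-1}\sum_{i\le K}|\ell_i|$ and the numbers $|\ell_i|\sqrt{\log(ei/K)}$, $i>K$. By (A.1), $\sqrt{\Lambda_1}\le C\theta$. Take $A=\{1,\dots,K\}$ or $A=\{1,\dots,i\}$, according to where $\theta$ is attained.

If $s>\sqrt{mK}$, retain the $\lfloor\sqrt{mK}\rfloor$ largest absolute loadings. This reduces $h$, and hence either left side, by at most a bounded factor. □

*The configuration.* Take such a factor $W=Gx$ and set $A$, and note that $s\le m/2$. Change the signs of the $v_i$ so that all $\ell_i\ge0$. For a real $k\in[K,s]$, define

$$\alpha=\frac k{4m},\qquad\overline\Phi(z)=\frac\alpha2,\qquad\overline\Phi(u)=\frac k{4s},\qquad u'=2z-u.$$

Then $u>1/2$, $u^2\ge c\log(es/k)$, and $\overline\Phi(u')\le\overline\Phi(z)\le\overline\Phi(u)/4$.

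Set $\mu_i=z-u$ on $A$, $\mu_i=\infty$ on $K$ other indices, and $\mu_i=0$ on the remaining $m_0\ge m/4$. Infinite means stand for a limit. All expectations converge in that limit, and the side conditions hold strictly there. The conclusions therefore hold for large finite means with smaller constants.

Test $i\in A$ rejects when $Y_i\ge u$ or $Y_i\le-u'$. If $S$ counts these rejections, then

$$R=K+V+S,\quad \frac k{16}\le E[V]\le\frac k4,\quad E[S]\le\frac k2,\quad\Pr(u<Y_i<u')\ge\frac k{8s}.\tag{A.7}$$

For a bounded odd function $\chi$, the symmetry $G\mapsto-G$ gives

$$E[\chi(W)V]=0,\qquad E[\chi(W)S]=\sum_AE[\chi(W);u<Y_i<u'].\tag{A.8}$$

*Proof of Theorem 3.2(b).* Use Lemma A.5(a) and $k=K$. Consider also the configuration in which the means on $A$ are reset to zero, and let $V_0\ge V$ be its number of false rejections. Both configurations have $E[R]>K$ and $ERR=pERR>1/32$. Let $\Gamma$ be the larger of their two values of $|FDR-ERR|$.

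In the reset configuration $E[V_0]\le K/4$, and

$$ERR-FDR=\frac K{(K+E[V_0])^2}\,E\left[\frac{(V_0-E[V_0])^2}{K+V_0}\right].\tag{A.9}$$

For any nonnegative $X$ with mean at most $K/4$,

$$E\left[\frac{(X-E[X])^2}{K(K+X)}\right]\asymp E\big[e^{-(X-E[X])/K}\big]-1,\tag{A.10}$$

because $e^{-y}-1+y\asymp y^2/(1+|y|)$ for $y\ge-1$.

Royen's theorem [23] states that two origin-symmetric convex sets are nonnegatively correlated under a centered Gaussian law. Expanding the product over tests shows that $e^{-V/K}$ and $e^{-(V_0-V)/K}$ are nonnegative combinations of indicators of such sets. They are therefore nonnegatively correlated. With Jensen's inequality for $V_0-V$, this shows that the right side of (A.10) is no larger for $V$ than for $V_0$. Hence, in the original configuration,

$$E[(V-E[V])^2/R]\le E[(V-E[V])^2/(K+V)]\le C\Gamma K.$$

In that configuration put $L=E[R]\in[K,2K]$ and $J=E[(R-L)^2/R]$. Direct calculation gives

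$$FDR-ERR=\frac{E[V]}{L^2}J-E\left[\frac{(V-E[V])(R-L)}{RL}\right].\tag{A.11}$$

By the Cauchy–Schwarz inequality, $\Gamma\ge cJ/K-C\sqrt{\Gamma J/K}$. Thus $J\le C\Gamma K$, and

$$E|R-L|\le\sqrt{JL}\le CK\sqrt\Gamma.$$

On the other hand, $E[\operatorname{sign}W\mid Y_i=y]\ge c\min(1,\ell_iy)$ for $y>0$. Equations (A.7) and (A.8) and Lemma A.5(a) give

$$E|R-L|\ge E[R\operatorname{sign}W]\ge cK\min(1,\sqrt{\Lambda_1}).$$

Therefore $\Gamma\ge c\min(1,\Lambda_1)$. □

*Proof of Theorem 3.2(c).* Use the same original configuration with large finite means, and compare $\mu$ with $\mu+\ell$. No power decreases. For $i\in A$ and $0\le t\le1$, the derivative of the power at $\mu_i+t$ is

$$\phi(u-t)-\phi(u'+t)\ge\phi(u)-\phi(z)\ge u\big(\overline\Phi(u)-\overline\Phi(z)\big)\ge c\sqrt h\,K/s.$$

So $L(\alpha)$ increases by a factor of at least $1+c\min(1,\sqrt{\Lambda_1})$. The two models differ by a unit translation of $G$, so their total variation distance is at most $1-2\overline\Phi(1/2)<1/2$. For a sufficiently small constant in the statement, the two intervals of accurate estimates are disjoint. The two error probabilities then sum to at least $1/2$. □

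*Proof of Theorem 4.2(b).* Use Lemma A.5(b) and $k=\sqrt{sK}$. Then $u^2\ge ch$, and $P:=\overline\Phi(u)$ satisfies $Pk=K/4$.

Let $\widehat\alpha_\pm$ equal $\alpha$ when $\pm W>u$, and a small $\alpha'>0$ otherwise. For fixed finite $\mu$ these are functions of the test statistics, because the $v_i$ span $\mathbb R^d$. Also $L(\alpha')>K$ once the $K$ large means are large enough. Let those means tend to infinity, and then let $\alpha'\to0$. In the limit,

$$ERR(\widehat\alpha_\pm)=\frac{v^*}{K+v^*+s_\pm},\qquad v^*=E[V;W>u],\quad s_\pm=E[S;\pm W>u].$$

By (A.7), both thresholds have the same limiting value

$$ERR^\circ=\frac{P\,E[V]}{K+P\,E[V+S]}\in\Big[\frac1{76},\frac1{16}\Big].$$

Since $\ell_i\ge0$, one has $\Pr(Y_i\ge u,W<-u)\le P^2$. Together with $sk\le mK$, this gives $s_-\le sP^2+s\overline\Phi(z)\le K$.

Let $\chi(w)=I(w>u)-I(w<-u)$. The function $E[\chi(W)\mid Y_i=y]$ is nondecreasing in $y$. For $y>u$ it is at least

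$$\overline\Phi\left(u\sqrt{\tfrac{1-\ell_i}{1+\ell_i}}\right)-\overline\Phi(u)\ge\tfrac12u\ell_i\phi(u)\ge\tfrac12u^2\ell_iP.$$

By (A.7), (A.8) and Lemma A.5(b), $s_+-s_-\ge cK\sqrt{\Lambda_2}$. Hence

$$\frac{ERR(\widehat\alpha_+)^{-1}-1}{ERR(\widehat\alpha_-)^{-1}-1}=\frac{K+s_+}{K+s_-}\ge1+c\sqrt{\Lambda_2}.$$

If both ERR values lie within $\Delta\le1/152$ of $ERR^\circ$, the left side is at most $1+C\Delta$. So one of them differs from $ERR^\circ$ by at least $c\min(1,\sqrt{\Lambda_2})$. □

### A.4. Small samples

*Proof of Theorem 3.3.* Constants may now depend on $\nu_1$ and $\nu_2$; put $n=\nu_1+\nu_2$.

*Sufficiency.* Use the notation of (A.3) for the rejection events. Multiplying $Y_i$ by $\sqrt{5/4}$ has the same effect on the test as dividing $\mu_i$ by $\sqrt{5/4}$, which cannot increase its power. A change of variables therefore gives

$$E[f_i(Y_i)e^{|Y_i|^2/10}]\le(5/4)^{n/2}.$$

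The density of two standard normal vectors with correlation $1/4$, relative to independence, is at most $Ce^{(|y|^2+|y'|^2)/10}$. Consequently $\sum_k4^{-k}\|f_{ik}\|_2^2\le C$. Thus $\|f_{i1}\|_2\le C$, and $T_{ij}(\rho)\le C\rho^2$ for $\rho\le1/4$.

Every factor satisfies $\sum\beta_i|\ell_i|\le L\sqrt{\kappa_K}$. Lemma A.2 therefore bounds both the linear part of (A.3) and $\sum\beta_i\beta_j\rho_{ij}^2$ by $C\kappa_KL^2$. When $\kappa_K\le1/16$, the last assertion of Lemma A.3 gives the same bound for class (i). So $V$ and $R$ have variances at most $C\kappa_KL^2$, and the proof of Theorem 3.2(a) applies.

*Necessity.* Let $A$ attain $\kappa_K$, and put $\alpha=K/(4m)\to0$, so that $t_\alpha\to\infty$. Give $K$ tests outside $A$ infinite means, take $|\mu_i|^2=t_\alpha$ on $A$, and let the rest be null. For $i\in A$ the rejection event differs from $\{|U_i|\le1\}$ by an event of probability $o(1)$, uniformly in $i$.

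Suppose the supremum tends to zero. Define $V_0$ by resetting the means on $A$ to zero. Then (A.9) gives $E|V_0-E[V_0]|=o(K)$. Since $E[V_0-V]=K\alpha=o(K)$, also $E|V-E[V]|=o(K)$.

Because $|R-L|/(RL)\le1/K$, identity (A.11) now gives $J=o(K)$, and hence $E|R-L|=o(K)$. It follows that the bounded variable $X=K^{-1}\sum_AI(|U_i|\le1)$ has variance tending to zero.

Every Hermite degree contributes nonnegatively to this variance. The second-degree component of $I(|U_i|\le1)$ is nonzero, since this indicator is negatively correlated with $|U_i|^2$. Therefore

$$\operatorname{Var}(X)\ge cK^{-2}\sum_{i,j\in A}\rho_{ij}^2\ge c\kappa_K^2,$$

and $\kappa_K\to0$. □
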